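\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\env}{\mathfrak{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{The Unified Inner Bound Is Tight for a Class of Broadcast Channels with an Erasure Receiver and Message Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-receiver memoryless broadcast channel with receiver message side information (RMSI) in which one receiver observes a binary erasure channel, and the other a binary-input symmetric channel of larger capacity. Without RMSI, superposition coding is known to be optimal. With RMSI, we derive a family of outer bounds and prove that it meets the unified inner bound of Asadi, Ong, and Johnson whenever the channel satisfies a scalar tangency condition. This gives the capacity region for all five messages of their model. The condition holds, for example, when the symmetric channel is a binary-input Gaussian channel with a signal-to-noise ratio of at least 10~dB and the erasure probability is at least 0.4. It fails for the binary symmetric channel, which we leave open. On every non-degraded channel that satisfies the condition, superposition coding is suboptimal in both decoding orders, and the UVW outer bound is not tight. We also obtain the capacity region with states known at both receivers and, causally or non-causally, at the transmitter, provided that the channel in each state either satisfies the condition or has a more capable receiver. The converse resamples the codeword without changing its joint distribution with one of the messages.
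\end{abstract}

\section{Introduction}
A receiver of a broadcast channel~\cite{Cover} may hold, before transmission starts, part of a message meant for another receiver. This is called \textit{receiver message side information} (RMSI). Asadi, Ong, and Johnson~\cite{AOJ16} gave one inner bound for two receivers with RMSI that covers both causal and non-causal channel state at the transmitter. They proved it tight for several degraded channels. They also conjectured that their pre-coding turns any scheme that is optimal without RMSI into one that is optimal with RMSI.

The conjecture directs attention to channels that are solved without RMSI but not with it. A basic example has a binary erasure channel (BEC) of capacity $c$ to one receiver, and a binary-input memoryless symmetric (BMS) channel of capacity $C>c$ to the other. The BMS receiver is the better one for uniform inputs, but the BEC receiver is typically the better one for very biased inputs. The second advantage is useless without RMSI. With RMSI both are useful, and the question is whether a code can exploit the two on the same channel uses. For a class of these channels we prove that it cannot, so that no scheme improves on the inner bound of~\cite{AOJ16}.

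\subsection{Existing Results}
\subsubsection{Without RMSI} Nair~\cite{Nair10} found the capacity region when one receiver observes a BEC and the other a binary symmetric channel (BSC). Geng et al.~\cite{GNSW} showed that superposition coding is optimal for a BEC paired with any BMS channel; see also Kim and El~Gamal~\cite{KimElGamal}. For general channels, Huang, Liu, and Liu~\cite{HLL} showed that Marton's inner bound~\cite{Marton} is not tight, and they left binary inputs open. Salek and Smith~\cite{SalekSmith} characterized the general capacity region by a formula whose auxiliary alphabets are unbounded.

\subsubsection{With RMSI} The capacity region is known for degraded message sets~\cite{KramerShamai}, for deterministic and more capable channels~\cite{AOJ15}, and for semideterministic channels~\cite{BracherWigger}. With states, it is known for the degraded cases in~\cite{AOJ16}. If $c\geq C$, the BEC receiver is more capable~\cite{GNSW}, and~\cite{AOJ15} applies. If $c<C$ and the channel is not degraded, neither receiver is more capable. We know of no earlier result that gives the capacity region with general RMSI for such a channel.

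\subsubsection{Outer Bounds} The standard converse argument gives the UVW bound~\cite{NairUVW}. Capacity regions that this bound misses have been found, without RMSI, for classes of product channels~\cite{GGNY} and sum channels~\cite{GLN}. The stronger bounds of Gohari and Nair~\cite{GohariNair} introduce auxiliary receivers, which observe the codeword through memoryless channels.

\subsection{Contributions}
We proceed in three steps.

\underline{\textit{Step} 1:} We prove an information inequality (Lemma~\ref{lem:resample}). Informally, a position that remains uncertain given the message of the BEC receiver and the other outputs can be resampled at no cost to that receiver. The resampling adds noise exactly where a biased input would have been useful. The resampled sequence acts as an auxiliary receiver in the spirit of~\cite{GohariNair}, but it depends on a message and has memory.

\underline{\textit{Step} 2:} We derive a family of outer bounds for every BMS channel paired with a BEC of smaller capacity (Theorem~\ref{thm:outer}).

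\underline{\textit{Step} 3:} We show that this family meets the inner bound under a tangency condition, which we call admissibility (Lemma~\ref{lem:tangent}).

\underline{\textit{Capacity Results}:}
\subsubsection{Without State} Theorem~\ref{thm:capacity} gives the capacity region with RMSI of every admissible channel in closed form. Corollary~\ref{cor:examples} lists explicit families. If such a channel is not degraded, superposition coding and the UVW bound both miss its capacity region (Proposition~\ref{prop:gap}). No BSC is admissible.

\subsubsection{With States} Theorem~\ref{thm:state} gives the capacity region when the state is known at all nodes and the channel in each state is admissible or has a more capable receiver. The roles of the receivers may change with the state.

The resampling step is a lazy version of the Gibbs sampler~\cite{Geman}. Choosing a favorable coupling with a fixed message--output marginal is also the idea behind unique information~\cite{BROJA}. The uncertainty of a position is measured as in the area theorem for erasure channels~\cite{AKtB}. The telescoping sums below are forms of the Csisz\'ar sum identity~\cite{NIT}.

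\section{System Model}
We use the model of~\cite{AOJ16}. The messages $M_0,\ldots,M_4$ are independent and uniform, with rates $R_0,\ldots,R_4$. Receiver~1 observes $Y_1^n$, knows $M_4$, and decodes $(M_0,M_1,M_3)$. Receiver~2 observes $Y_2^n$, knows $M_3$, and decodes $(M_0,M_2,M_4)$. The channel $p(y_1,y_2\mid x,s)$ is memoryless. Its state is finite, i.i.d., and known at both receivers. The input $X_i$ is a function of the messages and of $S^i$ (causal case) or $S^n$ (non-causal case). Achievability and the capacity region refer to vanishing average probability of error. We assume that each receiver has positive capacity.

Logarithms are binary unless written $\ln$. We write $h$ for the binary entropy function, $D(\cdot\|\cdot)$ for divergence, and $p*q=p(1-q)+q(1-p)$. The \textit{information function} of a channel is its mutual information as a function of the input distribution. A receiver is \textit{more capable} if its information function is pointwise at least that of the other receiver.

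A BMS channel is a BSC whose crossover probability $P\in[0,1/2]$ is random, i.i.d.\ over time, and revealed only to the receiver. For a Bernoulli$(q)$ input, its information function is
\[
\varphi(q)=\E\,\varphi_P(q),\qquad\text{where}\quad \varphi_p(q)=h(p*q)-h(p).
\]
Its capacity is $C=\varphi(1/2)$, and we put $c_0=\Pr(P=0)$. A BEC of capacity $c$ has information function $ch$. A BSC$(p)$ whose output is erased with probability $1-t$ has information function $t\varphi_p$.

By Mrs.\ Gerber's lemma~\cite{WynerZiv}, $\varphi(q)$ is a convex function of $h(q)$ on $[0,1/2]$, and it vanishes at zero. Hence
\begin{equation}\label{eq:mgl}
\varphi\leq Ch,\qquad \sigma(q):=\frac{\varphi'(q)}{h'(q)}\geq\frac{\varphi(q)}{h(q)}\quad(0<q<1/2).
\end{equation}

\begin{definition}
An \textit{erasure pair} is a broadcast channel in which one receiver observes a BEC of capacity $c$, and the other a BMS channel of capacity $C$, with $0<c<C$. A \textit{minorant} of the pair is a function $g=t\varphi_p$ such that $0<t\leq C$, $0\leq p<1/2$, and $g\leq\varphi$.
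\end{definition}

\begin{definition}\label{def:adm}
A point $\alpha\in(0,1/2)$ is a \textit{contact point} of a BMS channel if, for some $0<t\leq C$ and $0\leq p<1/2$,
\begin{equation}\label{eq:contact}
t\varphi_p(\alpha)=\varphi(\alpha)\quad\text{and}\quad t\varphi_p'(\alpha)=\varphi'(\alpha).
\end{equation}
An erasure pair is \textit{admissible} if $c\leq\sigma(\alpha)$ for some contact point $\alpha$.
\end{definition}

For a function $g$ on $[0,1]$ and $\mu\geq1$, we put
\[
\Delta_g(\mu)=\max_{q}\,\bigl[ch(q)-\mu g(q)\bigr].
\]
If $c\leq c_0$, the BEC is a degraded version of the BMS channel. If $c>c_0$, then $\Delta_\varphi(1)>0$, because $\varphi(q)/h(q)\to c_0$ as $q\to0$ by dominated convergence. So an erasure pair is degraded exactly when $c\leq c_0$, and otherwise neither receiver is more capable.

\section{Broadcast Channel without State}
In this section the channel is an erasure pair, and receiver~2 observes the BEC. Let $g$ be $\varphi$ or a minorant. Define $\cR(g)$ as the set of nonnegative rate tuples that satisfy
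\begin{align}
R_0+R_1+R_3&\leq C-\tau g(q),\label{eq:r1}\\
R_0+R_2+R_4&\leq \tau c,\label{eq:r2}\\
R_0+R_1+R_2+R_3&\leq C+\tau\bigl[ch(q)-g(q)\bigr],\label{eq:r3}\\
R_0+R_1+R_2+R_4&\leq \tau c+(1-\tau)C\label{eq:r4}
\end{align}
for some $\tau\in[0,1]$ and $q\in[0,1/2]$.

We will compare regions through weighted sums. Give the four inequalities positive weights $a_1,a_2,b_1,b_2$, in this order, and put $\lambda_j=a_j+b_j$. The weighted sum of the left sides is
\[
\Sigma=\lambda_1(R_0+R_1+R_3)+\lambda_2(R_0+R_2+R_4)+b_1R_2+b_2R_1.
\]
Since $g$ is convex in $h(q)$, the right sides are concave in $(\tau,\tau h(q))$. The vectors that they dominate therefore form a closed convex set. Maximizing over $\tau$ and $q$ shows that a nonnegative tuple lies in $\cR(g)$ if and only if, for all positive weights,
\begin{equation}\label{eq:support}
\Sigma\leq\lambda_1C+\lambda_2c+\max\bigl\{b_2C-\lambda_2c,\;b_1\Delta_g(\lambda_1/b_1)\bigr\}.
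\end{equation}

\subsection{An Inner Bound}
We use the causal part of the unified inner bound.

\begin{proposition}[{\cite[Theorem 2]{AOJ16}}]\label{prop:aoj}
Let $(U_0,U_1,U_2)$ be independent of $S$, let $X$ be a function of $(U_0,U_1,U_2,S)$, and put $\tilde Y_j=(Y_j,S)$. With causal state, a rate tuple is achievable if
\begin{align*}
R_0+R_1+R_3&<I(U_0,U_1;\tilde Y_1),\\
R_0+R_2+R_4&<I(U_0,U_2;\tilde Y_2),\\
R_0+R_1+R_2+R_3&<I(U_0,U_1;\tilde Y_1)+I(U_2;\tilde Y_2\mid U_0)-I(U_1;U_2\mid U_0),\\
R_0+R_1+R_2+R_4&<I(U_0,U_2;\tilde Y_2)+I(U_1;\tilde Y_1\mid U_0)-I(U_1;U_2\mid U_0),\\
2R_0+R_1+R_2+R_3+R_4&<I(U_0,U_1;\tilde Y_1)+I(U_0,U_2;\tilde Y_2)-I(U_1;U_2\mid U_0).
\end{align*}
\end{proposition}

Continuous outputs are covered by quantizing them. In all our choices $I(U_1;U_2\mid U_0)=0$, so the last inequality is the sum of the first two.

\begin{corollary}\label{cor:inner}
For every erasure pair, the closure of the region in Proposition~\ref{prop:aoj} contains $\cR(\varphi)$.
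\end{corollary}
\begin{IEEEproof}
Let $0<\tau<1$, and let $U_0$ indicate one of two modes. In the first, which has probability $1-\tau$, $X=U_1$ is a uniform bit and $U_2$ is constant. In the second, $U_0$ also contains a uniform bit $W$, $U_1$ is constant, and $X=W\oplus U_2$ with an independent $U_2\sim\text{Bernoulli}(q)$. Then
\begin{align*}
I(U_0,U_1;Y_1)&=C-\tau\varphi(q), & I(U_1;Y_1\mid U_0)&=(1-\tau)C,\\
I(U_0,U_2;Y_2)&=\tau c, & I(U_2;Y_2\mid U_0)&=\tau ch(q).
\end{align*}
This gives \eqref{eq:r1}--\eqref{eq:r4} with strict inequalities and positive right sides. Taking the closure finishes the proof.
\end{IEEEproof}

\subsection{An Outer Bound}
The following inequality is the main tool. It is proved in Appendix~A.

\begin{lemma}\label{lem:resample}
Let $U$ and $V$ be independent finite random variables, let $X^N\in\{0,1\}^N$ be a function of $(U,V)$, and let $G$ be the output of a channel with input $(U,V)$. Let $\bar X_i$, $Z_i$, and $K_i$ be the outputs of three channels with input $X_i$: a BEC of capacity $C_i$, a BEC of capacity $c_i\in(0,C_i)$, and an erased BSC with information function $t_i\varphi_{p_i}$, where $t_i\leq C_i$. All channels act independently. For $\mu\geq1$, put
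\[
\theta_i=H(X_i\mid V,G,Z^{i-1},\bar X_{i+1}^N),\qquad \Delta_i=\max_q\,\bigl[c_ih(q)-\mu t_i\varphi_{p_i}(q)\bigr].
\]
Then
\begin{equation}\label{eq:key}
I(V;Z^N,G)\leq I(V;G\mid U)+\mu I(V;K^N\mid U,G)+\sum_{i=1}^N(1-\theta_i)\Delta_i .
\end{equation}
\end{lemma}

The standard argument gives \eqref{eq:key} with $1$ in place of $1-\theta_i$. The gain matters because, given $V$, the advantage of a BMS receiver of capacities $C_i$ over the BEC receiver is at most $\sum_i(C_i-c_i)\theta_i$. So each position divides one unit between the two advantages, just as time division does.

\begin{theorem}\label{thm:outer}
For every erasure pair and every minorant $g$, the capacity region with RMSI is contained in $\cR(g)$.
\end{theorem}

The proof is given in Appendix~B.

\subsection{The Capacity Region}
We may use a different minorant for each choice of weights. The next lemma, proved in Appendix~C, shows that this is enough.

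\begin{lemma}\label{lem:tangent}
If an erasure pair is admissible, then for every $\mu\geq1$ it has a minorant $g$ with $\Delta_g(\mu)=\Delta_\varphi(\mu)$.
\end{lemma}

\begin{theorem}\label{thm:capacity}
The capacity region with RMSI of an admissible erasure pair is $\cR(\varphi)$. In particular, the unified inner bound is tight for this channel.
\end{theorem}
\begin{IEEEproof}
(\textit{Achievability}) This is Corollary~\ref{cor:inner}.

(\textit{Converse}) Fix positive weights, and take the minorant $g$ of Lemma~\ref{lem:tangent} for $\mu=\lambda_1/b_1$. By Theorem~\ref{thm:outer}, every achievable tuple satisfies \eqref{eq:support} for $g$, and hence for $\varphi$.
\end{IEEEproof}

\section{Broadcast Channel with States}
We now let the state select the broadcast channel. The input alphabet is finite and may depend on the state. Given $p(w,x\mid s)$ with $W$ finite, and a label $\ell(w,s)\in\{1,2\}$, define
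\[
A_j=\sum_{(w,s):\,\ell(w,s)=j}p(w,s)\,I(X;Y_j\mid W=w,S=s),\qquad j=1,2.
\]
The label selects the receiver whose private layer is sent, as in randomized time division~\cite{HajekPursley}.

\begin{theorem}\label{thm:state}
Let the state be known at both receivers and, causally or non-causally, at the transmitter. Suppose that the channel in each state either has a more capable receiver or is an admissible erasure pair, with either receiver in either role. The capacity region with RMSI is the closure of the set of nonnegative rate tuples that satisfy
\begin{align*}
R_0+R_1+R_3&\leq I(W;Y_1\mid S)+A_1,\\
R_0+R_2+R_4&\leq I(W;Y_2\mid S)+A_2,\\
R_0+R_1+R_2+R_3&\leq I(W;Y_1\mid S)+A_1+A_2,\\
R_0+R_1+R_2+R_4&\leq I(W;Y_2\mid S)+A_1+A_2
\end{align*}
for some $p(w,x\mid s)$ and some label $\ell$. The unified inner bound is tight for this channel.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:state} includes the cases of~\cite[Theorems 4 and 5]{AOJ16} in which both receivers know the state. When every state has a more capable receiver and there is no RMSI, it is the i.i.d.-state counterpart of the result for reversely more capable product channels in~\cite{GGNY}.
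\end{remark}

The converse is proved in Appendix~B.
\begin{IEEEproof}
(\textit{Achievability}) Draw $(W_s,X_s)\sim p(w,x\mid s)$ independently for all $s$, and independently of $S$. Let $U_0=(W_s)_s$. Let $U_j$ list those $X_s$ for which $\ell(W_s,s)=j$, and send $X=X_S$. Then $I(U_1;U_2\mid U_0)=0$, $I(U_0;\tilde Y_j)=I(W;Y_j\mid S)$, and $I(U_j;\tilde Y_j\mid U_0)=A_j$. Proposition~\ref{prop:aoj} gives the four inequalities in strict form. To pass to the closure, time-share with a vanishing fraction of a choice $W=X$ that makes all right sides positive. A causal code is also a non-causal code.
\end{IEEEproof}

\section{Explicit Capacity Results}
\subsection{Admissible Channels}
The following families are verified in Appendix~D.

\begin{corollary}\label{cor:examples}
An erasure pair is admissible, and so has capacity region $\cR(\varphi)$, in each of the following cases.
\begin{enumerate}
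\item[(i)] The BMS output is $\sqrt\rho\,(1-2X)$ plus standard Gaussian noise, with $\rho\geq10$, and $c\leq0.6$.
\item[(ii)] The BMS channel is as in (i), $c<1$ is arbitrary, and $\rho$ exceeds a threshold that depends on $c$.
\item[(iii)] The BMS channel satisfies $0<c_0<C$, and $c_0<c\leq c_1$ for some $c_1>c_0$ that depends on the BMS channel.
\item[(iv)] $P$ is $0$ or $0.1$ with equal probability, and $0.5<c\leq0.7$.
\end{enumerate}
None of these channels has a more capable receiver.
\end{corollary}

\begin{remark}
A noisy BSC has no contact point (Appendix~C). For a BSC paired with a BEC, Corollary~\ref{cor:inner} and Theorem~\ref{thm:outer} still apply, but we do not determine the capacity region.
\end{remark}

\subsection{Comparison with Earlier Bounds}
By superposition coding we mean Proposition~\ref{prop:aoj} with $U_1$ or $U_2$ constant. This is the scheme of all the capacity theorems in~\cite{AOJ16}.

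The UVW bound~\cite{NairUVW} extends to RMSI by placing $(M_0,M_3,M_4)$ in the common auxiliary variable. It requires, for some $(W,U,V)\to X\to(Y_1,Y_2)$ and with $\nu=\min\{I(W;Y_1)-R_3,\,I(W;Y_2)-R_4\}-R_0$, that
\begin{align}
&\nu\geq0,\qquad R_1\leq\nu+I(U;Y_1\mid W),\qquad R_2\leq\nu+I(V;Y_2\mid W),\label{eq:uvw1}\\
&R_1+R_2\leq\nu+\min\bigl\{I(U;Y_1\mid W)+I(X;Y_2\mid U,W),\;I(V;Y_2\mid W)+I(X;Y_1\mid V,W)\bigr\}.\label{eq:uvw2}
\end{align}

\begin{proposition}\label{prop:gap}
For an admissible erasure pair that is not degraded, the capacity region with RMSI contains a tuple outside both superposition regions, and it is strictly smaller than the UVW bound.
\end{proposition}
\begin{IEEEproof}
Put $\Gamma=C-c>0$ and $\Delta=\Delta_\varphi(1)>0$, and let $\alpha\in(0,1/2)$ attain $\Delta$. Consider the tuple with $R_0=R_4=0$ and
\[
R_1=\frac C2+\frac{c(1-h(\alpha))}4,\qquad R_2=\frac{c(1+h(\alpha))}4,\qquad R_3=\frac{\Gamma+\Delta}2.
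\]
It satisfies \eqref{eq:r1}--\eqref{eq:r4} with $g=\varphi$, $\tau=1/2$, and $q=\alpha$. Moreover,
\begin{equation}\label{eq:point}
R_1+R_2+R_3=C+\Delta/2,\qquad R_1+R_2=c+\Gamma/2.
\end{equation}
A constant $U_2$ forces the first sum to be at most $C$, and a constant $U_1$ forces the second to be at most $c$. This proves the first claim.

By \eqref{eq:r3} and \eqref{eq:r4}, the capacity region satisfies $\Gamma(R_1+R_2+R_3)+\Delta(R_1+R_2)\leq\Gamma C+\Delta c+\Gamma\Delta$. Our tuple meets this with equality, so $R_1$ cannot be increased. We show that the UVW bound allows an increase.

Let $X$ be uniform. For a variable $T$, write $\delta(T)=I(X;Y_1\mid T)-I(X;Y_2\mid T)$. With $R_0=R_4=0$, condition \eqref{eq:uvw2} reads
\begin{align}
R_1+R_2+R_3&\leq C+\min\{-\delta(U,W),\;\delta(V,W)-\delta(W)\},\label{eq:u1}\\
R_1+R_2&\leq c+\min\{\delta(W)-\delta(U,W),\;\delta(V,W)\}.\label{eq:u2}
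\end{align}
Let $W$ indicate one of two equally likely modes. In the first, $W$ contains nothing else, $U=X$, and $V$ is constant. In the second, $W$ also contains the output of a BSC$(\alpha)$ with input $X$, $U$ is constant, and $V=X$. Then $\delta(W)=(\Gamma-\Delta)/2$, $\delta(U,W)=-\Delta/2$, and $\delta(V,W)=\Gamma/2$. By \eqref{eq:point}, both \eqref{eq:u1} and \eqref{eq:u2} hold with equality. Also $\nu=c(1-h(\alpha))/2$, $I(U;Y_1\mid W)=C/2$, and $I(V;Y_2\mid W)=ch(\alpha)/2$, so the inequalities in \eqref{eq:uvw1} are strict.

Now modify each mode with a small probability $\eta$, and let $W$ indicate the modification. In the first mode, let $U$ be the output of a BSC$(\alpha)$. In the second, let $V$ be $X$ erased with probability $2\alpha$, and obtain the bit in $W$ from $V$ by replacing an erasure with a fair coin. This leaves $\nu$ and $\delta(W)$ unchanged, lowers $\delta(U,W)$ by $\eta\Delta/2$, and raises $\delta(V,W)$ by $\eta\alpha\Gamma$. For small $\eta>0$, all the inequalities are therefore strict, and $R_1$ can be increased.
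\end{IEEEproof}

\begin{remark}
Superposition coding is optimal for these channels without RMSI~\cite{GNSW}. So \cite[Conjecture 1]{AOJ16} fails on them if the scheme in its statement is superposition coding. By Theorem~\ref{thm:capacity}, its conclusion holds on them if the scheme is the full one behind the unified inner bound.
\end{remark}

\section{Conclusion}
We determined the capacity region with RMSI of admissible erasure pairs. We then did the same for channels whose state is known at all nodes and selects admissible pairs or channels with a more capable receiver. On all of these, the unified inner bound cannot be improved. For the non-degraded admissible pairs, the optimal scheme shares time between the two superposition orders, and the converse needs more than the UVW bound.

Admissibility enters at one place. In Lemma~\ref{lem:resample}, the channel that stands in for the BMS receiver must be erased wherever $\bar X_i$ is erased. Removing the restriction $t_i\leq C_i$, even just for a BSC, is left open.

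\section*{Appendix A}
We prove Lemma~\ref{lem:resample}, starting with a scalar inequality.

\begin{lemma}\label{lem:scalar}
For $0<\epsilon\leq1/2$ and $0\leq\pi\leq1$,
\[
D(2\epsilon\pi\,\|\,\epsilon)\leq\bigl(1-h(\pi)\bigr)\log\frac1{1-\epsilon}.
\]
\end{lemma}
\begin{IEEEproof}
The case $\pi=0$ is an equality. Otherwise put $x=2\pi$. Expanding $(1-\epsilon x)\ln(1-\epsilon x)$ and $\ln(1-\epsilon)$ in powers of $\epsilon$ gives
\[
(\ln2)\,D(\epsilon x\|\epsilon)=\sum_{k\geq1}\frac{\epsilon^k}{k}\,\beta_k,\qquad \beta_k=1-x+x\,\frac{x^{k-1}-1}{k-1},
\]
where the last fraction is read as $\ln x$ for $k=1$. Since $y\mapsto x^y$ is convex, $\beta_k$ is nondecreasing in $k$. The ratio $D(\epsilon x\|\epsilon)/\log\frac1{1-\epsilon}$ is the mean of $\beta_k$ under weights proportional to $\epsilon^k/k$. As $\epsilon$ grows, these weights shift to larger $k$ in likelihood ratio order. The ratio is therefore at most its value at $\epsilon=1/2$, which is $1-h(\pi)$.
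\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:resample}]
Assume first that every $C_i=1$, so that $\bar X_i=X_i$. Put $g_i=\mu t_i\varphi_{p_i}/c_i$ and $d_i=\Delta_i/c_i=\max_q[h(q)-g_i(q)]\in[0,1]$. Define $\epsilon_i\in[0,1/2]$ by $\log\frac1{1-\epsilon_i}=d_i$.

(\textit{Resampling}) Let $L_i=(V,G,Z^{i-1},X_{i+1}^N)$ and $\pi_i(l)=\Pr(X_i=1\mid L_i=l)$. We construct $J_1,\ldots,J_N$ in order, using fresh randomness at each step. Given $J^{i-1}$, put
\[
L_i'=(V,G,J^{i-1},X_{i+1}^N),\qquad \Pi_i=\pi_i(L_i').
\]
Let $\tilde X_i=X_i$ with probability $1-2\epsilon_i$, and otherwise draw $\tilde X_i\sim\text{Bernoulli}(\Pi_i)$. Let $J_i$ be $\tilde X_i$ passed through a BEC of capacity $c_i$.

We claim that $(V,G,J^i,X_{i+1}^N)$ has the same distribution as $(V,G,Z^i,X_{i+1}^N)$ for each $i$. This is trivial for $i=0$. If it holds for $i-1$, then $(L_i',X_i)$ is distributed as $(L_i,X_i)$, so $\Pr(X_i=1\mid L_i')=\Pi_i$. Hence $\Pr(\tilde X_i=1\mid L_i')=\Pi_i$ too, and the claim follows for $i$. In particular, $\E h(\Pi_i)=\theta_i$. Since $U$ and $V$ are independent,
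\begin{equation}\label{eq:a1}
I(V;Z^N,G)=I(V;J^N,G)\leq I(V;G\mid U)+I(V;J^N\mid U,G).
\end{equation}

(\textit{Telescoping}) Put $T_i=(U,G,J^{i-1},K_{i+1}^N)$ and $Q_i=\Pr(X_i=1\mid T_i)$. Summing the increments of $I(V;J^i,K_{i+1}^N\mid U,G)$ over $i$ gives
\[
I(V;J^N\mid U,G)-I(V;K^N\mid U,G)=\sum_i\bigl[I(V;J_i\mid T_i)-I(V;K_i\mid T_i)\bigr].
\]
The noise in $K_i$ is independent of $(V,T_i)$, and $X_i$ is a function of $(V,T_i)$. So $I(V;K_i\mid T_i)=t_i\E\varphi_{p_i}(Q_i)$. By the chain rule and concavity of $\varphi_{p_i}$,
\[
I(V;K^N\mid U,G)=\sum_iI(X_i;K_i\mid U,G,K_{i+1}^N)\geq\sum_it_i\E\varphi_{p_i}(Q_i).
\]
The erasure in $J_i$ is independent of $(V,T_i,\tilde X_i)$, so $I(V;J_i\mid T_i)=c_iI(V;\tilde X_i\mid T_i)$. As $\mu\geq1$, we obtain
\begin{equation}\label{eq:a2}
I(V;J^N\mid U,G)-\mu I(V;K^N\mid U,G)\leq\sum_ic_i\bigl[I(V;\tilde X_i\mid T_i)-\E g_i(Q_i)\bigr].
\end{equation}

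(\textit{One Position}) We drop the index $i$, and show that the bracket in \eqref{eq:a2} is at most $(1-\theta)d$. If $d=0$, then $\tilde X=X$ and $h\leq g$, so this is clear. Let $d>0$, and put $\Lambda=\log\frac{1-\epsilon}\epsilon$. The tangent to $h$ at $\epsilon$ is the line $d+\Lambda q$, and
\begin{equation}\label{eq:a3}
d+\Lambda q-h(q)=D(q\|\epsilon).
\end{equation}
Let $\hat h$ equal this line on $[0,\epsilon]$, equal $h$ on $[\epsilon,1-\epsilon]$, and be symmetric about $1/2$. Then $\hat h\geq h$, and $\hat h$ is $\Lambda$-Lipschitz. Also $\hat h\leq d+g$. On $[\epsilon,1-\epsilon]$ this is the definition of $d$. On $[0,\epsilon]$ it holds at both endpoints, and $\hat h$ is affine while $g$ is concave. Symmetry covers the rest. Therefore
\[
h(r)\leq d+g(q)+\Lambda|r-q|\qquad\text{for all }r,q\in[0,1].
\]

Let $F=\Pr(\tilde X\neq X\mid X,\Pi)$. It equals $2\epsilon\Pi$ if $X=0$, and $2\epsilon(1-\Pi)$ if $X=1$. Taking $r=\Pr(\tilde X=1\mid T)$ and $q=Q$, we have $\E|r-q|\leq\E F$. Thus
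\[
H(\tilde X\mid T)\leq d+\E g(Q)+\Lambda\,\E F.
\]
On the other hand, $H(\tilde X\mid V,T)\geq H(\tilde X\mid V,T,X,\Pi)=\E h(F)$. By \eqref{eq:a3}, Lemma~\ref{lem:scalar}, and $h(\Pi)=h(1-\Pi)$,
\[
I(V;\tilde X\mid T)-\E g(Q)\leq\E D(F\|\epsilon)\leq d\,\E\bigl[1-h(\Pi)\bigr]=(1-\theta)d.
\]
Together with \eqref{eq:a1} and \eqref{eq:a2}, this proves \eqref{eq:key} when every $C_i=1$.

(\textit{General $C_i$}) No term in \eqref{eq:key} involves two of $\bar X_i,Z_i,K_i$ with the same $i$, so we may couple these three outputs freely. Let $\mathcal I$ be an independent random set that contains each $i$ independently with probability $C_i$. For $i\notin\mathcal I$, erase all three. For $i\in\mathcal I$, let $\bar X_i=X_i$, and let $Z_i$ and $K_i$ be unerased with probabilities $c_i/C_i$ and $t_i/C_i$. Here we use $t_i\leq C_i$.

Given $\mathcal I$, apply the case already proved to the positions in $\mathcal I$. Its last term is $\sum_{i\in\mathcal I}(1-\theta_i(\mathcal I))\Delta_i/C_i$, where $\theta_i(\mathcal I)$ is the entropy that defines $\theta_i$, conditioned on the value of $\mathcal I$. Now average over $\mathcal I$. Every information term is an average over the set of unerased positions, so it is unchanged by conditioning on $\mathcal I$. Finally, $\theta_i(\mathcal I)$ has mean $\theta_i$ and does not depend on whether $i\in\mathcal I$. This gives \eqref{eq:key}.
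\end{IEEEproof}

\section*{Appendix B}
We prove Theorem~\ref{thm:outer} and the converse of Theorem~\ref{thm:state} together. Only the marginal channels matter, so we take all outputs to be conditionally independent given the inputs. Let $\env[f]$ denote the upper concave envelope of $f$. We first recall a standard comparison.

\begin{lemma}\label{lem:compare}
Let $Y_i$ and $Z_i$ be outputs of channels with input $X_i$ and information functions $f_i$ and $f_i'$. Let $G\to X^N\to(Y^N,Z^N)$ be a Markov chain. For $\mu\geq1$,
\[
I(X^N;Z^N\mid G)-\mu I(X^N;Y^N\mid G)\leq\sum_i\env[f_i'-\mu f_i](P_{X_i}).
\]
In particular, if $f_i'\leq f_i$ for all $i$, then $I(X^N;Z^N\mid G)\leq I(X^N;Y^N\mid G)$.
\end{lemma}
\begin{IEEEproof}
With $T_i=(G,Z^{i-1},Y_{i+1}^N)$, telescoping gives
\begin{equation}\label{eq:tel}
I(X^N;Z^N\mid G)-I(X^N;Y^N\mid G)=\sum_i\bigl[I(X_i;Z_i\mid T_i)-I(X_i;Y_i\mid T_i)\bigr].
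\end{equation}
Also $I(X^N;Y^N\mid G)\geq\sum_iI(X_i;Y_i\mid T_i)$. Subtract $\mu-1$ times this inequality from \eqref{eq:tel}.
\end{IEEEproof}

\begin{IEEEproof}
(\textit{Converse}) Fix positive weights $a_1,a_2,b_1,b_2$, and put $\mu_j=\lambda_j/b_j$. Let $I_{j,s}$ be the information function of receiver~$j$ in state $s$. For each state that is an erasure pair, fix a minorant, and denote the corresponding function $\Delta_g$ by $\Delta_s$. Define a concave function $\Psi_s$ of the input distribution by
\[
\Psi_s=\begin{cases}
\max\{b_2C_s-\lambda_2c_s,\;b_1\Delta_s(\mu_1)\}&\text{for an erasure pair with the BEC at receiver 2},\\
\max\{b_1C_s-\lambda_1c_s,\;b_2\Delta_s(\mu_2)\}&\text{for an erasure pair with the BEC at receiver 1},\\
\env[b_2I_{1,s}-\lambda_2I_{2,s}]&\text{otherwise, if receiver 1 is more capable},\\
\env[b_1I_{2,s}-\lambda_1I_{1,s}]&\text{otherwise}.
\end{cases}
\]
We will show that every tuple achievable with non-causal state satisfies
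\begin{equation}\label{eq:goal}
\Sigma\leq\sum_sp(s)\max_{P_X}\,\bigl[\lambda_1I_{1,s}+\lambda_2I_{2,s}+\Psi_s\bigr](P_X).
\end{equation}

(\textit{Fano's Inequality}) Write $U=M_1$, $V=M_2$, $Y=Y_1^n$, $Z=Y_2^n$, and $\Omega=(M_0,M_3,M_4,S^n)$. Up to terms $o(n)$,
\begin{align*}
n(R_0+R_1+R_3)&\leq I(M_0,M_1,M_3,M_4;Y\mid S^n)=I(X^n;Y\mid S^n)-I(X^n;Y\mid U,\Omega),\\
nR_2&\leq I(V;Z\mid\Omega),
\end{align*}
and the same holds with the receivers exchanged. Hence
\begin{equation}\label{eq:fano}
n\Sigma\leq\lambda_1I(X^n;Y\mid S^n)+\lambda_2I(X^n;Z\mid S^n)+\E\bigl[\Phi_1+\Phi_2\bigr]+o(n),
\end{equation}
where
\[
\Phi_1=b_1I(V;Z)-\lambda_1I(X^n;Y\mid U),\qquad\Phi_2=b_2I(U;Y)-\lambda_2I(X^n;Z\mid V)
\]
are evaluated conditionally on the value of $\Omega$.

Fix that value. Then $U$ and $V$ are independent, and $X^n$ is a function of them. Let $\cE_j$ be the set of positions whose state is an erasure pair with the BEC at receiver~$j$. Let $\cO$ contain the remaining positions. A position $i$ used as a subscript of $C$, $c$, $\Delta$, or $I_j$ refers to the state $s_i$. For $i\in\cE_1\cup\cE_2$, let $\bar X_i$ be the output of an independent BEC of capacity $C_i$, and define
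\[
\theta_i=\begin{cases}
H(X_i\mid V,\,Z_{\cE_1\cup\cO},\,Z_{\cE_2,<i},\,\bar X_{\cE_2,>i}),&i\in\cE_2,\\
H(X_i\mid U,\,Y_{\cE_2\cup\cO},\,Y_{\cE_1,<i},\,\bar X_{\cE_1,>i}),&i\in\cE_1.
\end{cases}
\]
Here $Z_{\cE_2,<i}$ lists the $Z_k$ with $k\in\cE_2$ and $k<i$, and similarly for the others.

(\textit{Bounding $\Phi_1$}) Write $\mu=\mu_1$ and $\mathsf F(A\mid B)=I(X^n;A\mid U,B)$. Let $A$, $B$, and $G$ be outputs at disjoint sets of positions. The chain rule and $\mathsf F(B\mid A,G)\leq\mathsf F(B\mid G)$ give
\begin{equation}\label{eq:swap}
\mathsf F(A\mid G)+\mu\mathsf F(B\mid A,G)\leq\mu\mathsf F(B\mid G)+\mathsf F(A\mid B,G).
\end{equation}

We treat the three sets in turn. On $\cE_2$, apply Lemma~\ref{lem:resample} with $G=Z_{\cE_1\cup\cO}$, and with $K_i$ the channel of the chosen minorant. By Lemma~\ref{lem:compare}, we may replace $K_{\cE_2}$ with $Y_{\cE_2}$. Then \eqref{eq:swap} gives
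\begin{equation}\label{eq:b1}
I(V;Z)\leq\mu\mathsf F(Y_{\cE_2})+\mathsf F(Z_{\cE_1\cup\cO}\mid Y_{\cE_2})+\sum_{i\in\cE_2}(1-\theta_i)\Delta_i(\mu).
\end{equation}
On $\cO$, apply Lemma~\ref{lem:compare} to $\mathsf F(Z_\cO\mid Z_{\cE_1},Y_{\cE_2})$, and then \eqref{eq:swap}. This gives
\begin{equation}\label{eq:b2}
\mathsf F(Z_{\cE_1\cup\cO}\mid Y_{\cE_2})\leq\mu\mathsf F(Y_\cO\mid Y_{\cE_2})+\mathsf F(Z_{\cE_1}\mid Y_{\cE_2\cup\cO})+\sum_{i\in\cO}\env[I_{2,i}-\mu I_{1,i}](P_{X_i}).
\end{equation}
On $\cE_1$, the output $Z_i$ comes from a BMS channel of capacity $C_i$, and $Y_i$ from a BEC of capacity $c_i$. By \eqref{eq:mgl}, Lemma~\ref{lem:compare}, and \eqref{eq:tel},
\[
\mathsf F(Z_{\cE_1}\mid Y_{\cE_2\cup\cO})\leq\mathsf F(\bar X_{\cE_1}\mid Y_{\cE_2\cup\cO})=\mathsf F(Y_{\cE_1}\mid Y_{\cE_2\cup\cO})+\sum_{i\in\cE_1}(C_i-c_i)\theta_i.
\]
The chain rule also gives $\mathsf F(Y_{\cE_1}\mid Y_{\cE_2\cup\cO})\geq\sum_{i\in\cE_1}c_i\theta_i$. Therefore
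\begin{equation}\label{eq:b3}
\mathsf F(Z_{\cE_1}\mid Y_{\cE_2\cup\cO})\leq\mu\mathsf F(Y_{\cE_1}\mid Y_{\cE_2\cup\cO})+\sum_{i\in\cE_1}\theta_i(C_i-\mu c_i).
\end{equation}
Adding \eqref{eq:b1}--\eqref{eq:b3} and multiplying by $b_1$, we obtain
\[
\Phi_1\leq\sum_{i\in\cE_2}(1-\theta_i)\,b_1\Delta_i(\mu_1)+\sum_{i\in\cE_1}\theta_i(b_1C_i-\lambda_1c_i)+\sum_{i\in\cO}\env[b_1I_{2,i}-\lambda_1I_{1,i}](P_{X_i}).
\]

(\textit{Combining}) The definition of $\theta_i$ is symmetric in the two receivers. So, with the same numbers $\theta_i$,
\[
\Phi_2\leq\sum_{i\in\cE_1}(1-\theta_i)\,b_2\Delta_i(\mu_2)+\sum_{i\in\cE_2}\theta_i(b_2C_i-\lambda_2c_i)+\sum_{i\in\cO}\env[b_2I_{1,i}-\lambda_2I_{2,i}](P_{X_i}).
\]
At a position in $\cE_1\cup\cE_2$, the two bounds add to a convex combination of the two numbers in $\Psi_{s_i}$. At a position in $\cO$, one envelope is $\Psi_{s_i}$, and the other is nonpositive because $\lambda_j\geq b_j$. Hence $\Phi_1+\Phi_2\leq\sum_i\Psi_{s_i}(P_{X_i\mid\Omega})$.

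By Jensen's inequality, the mean of this sum is at most $\sum_i\sum_sp(s)\Psi_s(P_{X_i\mid S_i=s})$. Also $I(X^n;Y_j^n\mid S^n)\leq\sum_i\sum_sp(s)I_{j,s}(P_{X_i\mid S_i=s})$. Substituting in \eqref{eq:fano} proves \eqref{eq:goal}.

(\textit{Theorem~\ref{thm:outer}}) With a single state, the maximum in \eqref{eq:goal} is attained by the uniform input, and \eqref{eq:goal} is \eqref{eq:support}.

(\textit{Theorem~\ref{thm:state}}) Choose the minorants by Lemma~\ref{lem:tangent}, so that $\Delta_s=\Delta_\varphi$ at the relevant $\mu_j$. The weighted sum of the four right sides in Theorem~\ref{thm:state} equals
\[
\lambda_1I(X;Y_1\mid S)+\lambda_2I(X;Y_2\mid S)+\sum_{w,s}p(w,s)\,f_{\ell(w,s),s}(P_{X\mid w,s}),
\]
where $f_{1,s}=b_2I_{1,s}-\lambda_2I_{2,s}$ and $f_{2,s}=b_1I_{2,s}-\lambda_1I_{1,s}$. This sum attains the right side of \eqref{eq:goal}, as follows.

In a state of the third or fourth kind, use the maximizing input, a $W$ that attains the envelope, and the label of the more capable receiver. In an erasure pair, use a uniform input. A constant $W$ with the label of the BMS receiver attains the first number in $\Psi_s$. Taking $X=W\oplus\text{Bernoulli}(q)$ with the best $q$ and the label of the BEC receiver attains the second.

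Finally, the vectors dominated by the four right sides form a convex set, because a time-sharing variable can be included in $W$. So the inequalities \eqref{eq:goal}, over all positive weights, place every achievable tuple in the stated closure.
\end{IEEEproof}

\section*{Appendix C}
We prove Lemma~\ref{lem:tangent}. Put $y=(1-2q)^2$, $x=(1-2p)^2$, and $\xi=(1-2P)^2$. The power series of $h$ about $1/2$ gives
\[
\varphi_p(q)=\sum_{k\geq1}\kappa_kx^k(1-y^k),\qquad\varphi(q)=\sum_{k\geq1}\kappa_k\,\E[\xi^k]\,(1-y^k),\qquad\kappa_k=\frac1{2k(2k-1)\ln2}.
\]
We use Descartes' rule of signs for power series~\cite[Part V]{PolyaSzego}: a nonzero real power series that converges on $(0,1)$ has at most as many zeros there, counted with multiplicity, as its coefficients have sign changes.

\begin{IEEEproof}
(\textit{A Tangent Lies Below}) Suppose that \eqref{eq:contact} holds at $\alpha\in(0,1/2)$ for some $t>0$ and $p<1/2$. We show that $t\varphi_p\leq\varphi$. Regard
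\[
f(y)=\varphi-t\varphi_p=\sum_k\kappa_ke_k(1-y^k),\qquad e_k=\E[\xi^k]-tx^k,
\]
as a function on $[0,1]$, and assume that it is not identically zero. Since $k\mapsto\E[(\xi/x)^k]$ is convex, the set $\{k:e_k<0\}$ is an interval. So the coefficients of $-f'$ have at most two sign changes, and if they have two, the pattern is $+,-,+$.

At $y_0=(1-2\alpha)^2$ we have $f=f'=0$. Also $f(1)=0$, so Rolle's theorem gives a second zero $y_1\in(y_0,1)$ of $f'$. By Descartes' rule, these are the only zeros of $f'$ in $(0,1)$, both are simple, and the pattern is $+,-,+$. Thus $f$ decreases on $(0,y_0)$, increases on $(y_0,y_1)$, and decreases on $(y_1,1)$. Since $f(y_0)=f(1)=0$, we get $f\geq0$.

(\textit{Contact Points Form an Interval}) Let $\alpha_0$ be a contact point with parameters $(t_0,p_0)$, and let $0<\alpha<\alpha_0$. The ratio $\varphi'(\alpha)/\varphi(\alpha)$ is a weighted mean of the continuous function $p\mapsto\varphi_p'(\alpha)/\varphi_p(\alpha)$ on $[0,1/2)$. So it equals this function at some $p$, and \eqref{eq:contact} holds at $\alpha$ with $t=\varphi(\alpha)/\varphi_p(\alpha)$. We must show that $t\leq C$.

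Both $t\varphi_p$ and $t_0\varphi_{p_0}$ lie below $\varphi$. Hence $\tilde f=t_0\varphi_{p_0}-t\varphi_p$ is nonnegative at $\alpha_0$ and nonpositive at $\alpha$. Suppose that $p>p_0$. As a series in $y$, $-\tilde f'$ then has at most one sign change, and its coefficients are eventually positive. So $\tilde f$ is strictly increasing and then strictly decreasing in $y$, where either part may be empty. The point $(1-2\alpha)^2$ lies strictly between $(1-2\alpha_0)^2$ and $1$, and $\tilde f$ is nonnegative at both of these. It is therefore positive at $\alpha$, a contradiction. Thus $p\leq p_0$, and
\[
t\varphi_p(\alpha_0)\leq t_0\varphi_{p_0}(\alpha_0)\leq t_0\varphi_p(\alpha_0).
\]
This gives $t\leq t_0\leq C$.

(\textit{Choice of the Minorant}) Let $\alpha_0$ be a contact point with $c\leq\sigma(\alpha_0)$, and let $\mu\geq1$. On $[0,1/2]$, the function $ch-\mu\varphi$ is concave in $h(q)$. Its slope at $\alpha_0$ is $c-\mu\sigma(\alpha_0)\leq0$, so it has a maximizer $\alpha\in[0,\alpha_0]$.

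If $\alpha=0$, then $ch\leq\mu\varphi$. In this case $g=(c/\mu)\varphi_0$ is a minorant, and both maxima are zero. If $\alpha>0$, then $\alpha$ is a contact point, and its tangent $g=t\varphi_p$ is a minorant. The function $ch-\mu g$ is also concave in $h(q)$. At $\alpha$ it has zero slope and the same value as $ch-\mu\varphi$. Hence $\Delta_g(\mu)=\Delta_\varphi(\mu)$.
\end{IEEEproof}

If the BMS channel is itself a noisy BSC, the sequence $e_k$ has at most one sign change. The first step then forces $f\equiv0$, so $t=1>C$. This is why a noisy BSC has no contact point.

\section*{Appendix D}
We prove Corollary~\ref{cor:examples}. Divergences and information functions are in nats here, while $C$ stays in bits. Let $\mathsf W_q$ be the output distribution of the BMS channel for a Bernoulli$(q)$ input. For $\alpha\in(0,1/2)$, put $D_j=D(\mathsf W_j\|\mathsf W_\alpha)$, $j=0,1$. Let $D_{0,p}=D(p\|p*\alpha)$ and $D_{1,p}=D(1-p\|p*\alpha)$ be the same quantities for a BSC$(p)$. Then
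\[
\varphi(\alpha)=(1-\alpha)D_0+\alpha D_1,\qquad\varphi'(\alpha)=D_1-D_0,\qquad\sigma(\alpha)=\frac{D_1-D_0}{\ln((1-\alpha)/\alpha)}.
\]

\begin{lemma}\label{lem:test}
The point $\alpha$ is a contact point if, for some $p\in[0,1/2)$,
\begin{equation}\label{eq:test}
CD_{1,p}\geq D_1\quad\text{and}\quad D_{0,p}/D_{1,p}\leq D_0/D_1.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The ratio $\varphi'(\alpha)/\varphi(\alpha)$ is a decreasing function of $D_0/D_1$. So \eqref{eq:mgl} gives $D_0/D_1\leq D_{0,0}/D_{1,0}$. By continuity, some $p'\in[0,p]$ has $D_{0,p'}/D_{1,p'}=D_0/D_1$. Then \eqref{eq:contact} holds with $p'$ and $t=D_1/D_{1,p'}$. Data processing gives $D_{1,p'}\geq D_{1,p}$, so $t\leq C$.
\end{IEEEproof}

The second condition in \eqref{eq:test} follows from the first whenever $D_{0,p}\leq D_0$. For $\alpha\leq p\leq e^{-20}$ we have $p\leq p*\alpha\leq2p$. Bounding divergence by $\chi^2$-divergence, and using $D_{1,p}\geq(1-p)\ln\frac1{2p}-h(p)$, we obtain
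\begin{equation}\label{eq:bsc}
D_{0,p}\leq2\alpha^2/p,\qquad D_{1,p}\geq\ln(1/p)-0.7.
\end{equation}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:examples}]
(\textit{Cases (i) and (ii)}) Let $\rho\geq10$ and $2<v<u$, and take $\alpha=e^{-u\rho}$ and $p=e^{-v\rho}$. Given input $0$, the log-likelihood ratio $L$ is Gaussian with mean $2\rho$ and variance $4\rho$. The Bhattacharyya bound gives $C\geq1-e^{-\rho/2}\geq0.99$.

We have $D_1=-\E\ln(\alpha+(1-\alpha)e^{-L})$, which is at most $2\rho$ by convexity of divergence. Using $(z-a)^+\leq z^2/(4a)$ with $z=L-2\rho$ and $a=(u-2)\rho$,
\[
D_1\geq\E\min\{L,u\rho\}-\ln2\geq2\rho-\frac1{u-2}-\ln2.
\]
Since $\E e^{-L}=1$, we have $D_0=\E\psi(\alpha(e^{-L}-1))$, where $\psi(z)=z-\ln(1+z)\geq0$. If $L\leq-u\rho$, the argument of $\psi$ is at least $1/2$, and $\psi(1/2)>1/11$. With $\mathsf Q$ the Gaussian tail function, it follows that
\[
\tfrac1{11}\,\mathsf Q\bigl((u+2)\sqrt\rho/2\bigr)\leq D_0\leq-\ln(1-\alpha)\leq2\alpha.
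\]
By \eqref{eq:bsc} and Lemma~\ref{lem:test}, the pair is admissible if
\begin{equation}\label{eq:awgn}
(1-e^{-\rho/2})(v\rho-0.7)\geq2\rho,\qquad 22\,e^{-(2u-v)\rho}\leq\mathsf Q\Bigl(\frac{(u+2)\sqrt\rho}2\Bigr),\qquad c\leq\frac{2\rho-\frac1{u-2}-0.7}{u\rho}.
\end{equation}

For (i), take $u=3$ and $v=2.1$. The first condition holds because $0.99(2.1\rho-0.7)\geq2\rho$ for $\rho\geq10$. The last bound is at least $0.61$. The inequality $\mathsf Q(z)\geq\frac z{1+z^2}\frac{e^{-z^2/2}}{\sqrt{2\pi}}$ gives $\mathsf Q(2.5\sqrt\rho)\geq0.15\,\rho^{-1/2}e^{-3.125\rho}$. So the second condition follows from $e^{0.775\rho}\geq147\sqrt\rho$, which holds for $\rho\geq10$.

For (ii), choose $u\in(2,3]$ with $2/u>c$. Then $(u+2)^2/8<2u-2$, so some $v\in(2,u)$ satisfies $(u+2)^2/8<2u-v$. All three conditions in \eqref{eq:awgn} hold for large $\rho$. In both cases $c_0=0<c$.

(\textit{Case (iii)}) Each BSC component contributes at most $\ln(1/\alpha)$ to $D_1$, and each noisy component contributes an amount that stays bounded as $\alpha\to0$. By dominated convergence, $D_1/\ln(1/\alpha)\to c_0$. The noiseless component alone gives $D_0\geq c_0\alpha$. Take $p=\alpha^v$ with $c_0/C<v<1$. By \eqref{eq:bsc}, $CD_{1,p}\geq D_1$ and $D_{0,p}\leq2\alpha^{2-v}\leq D_0$ for small $\alpha$. Such an $\alpha$ is a contact point. Since $C>c_0$, the function $\varphi-c_0h$ has a positive derivative on $(0,1/2)$, so $\sigma(\alpha)>c_0$. Any $c_1\in(c_0,C)$ with $c_1\leq\sigma(\alpha)$ will do.

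(\textit{Case (iv)}) Here $c_0=0.5$ and $C>0.765$. For $\alpha=0.02$ and $p=0.003$, to the digits shown,
\[
D_0=0.01075,\qquad D_1=2.769,\qquad D_{0,p}=0.01399,\qquad D_{1,p}=3.746.
\]
Thus $CD_{1,p}>2.86>D_1$ and $D_{0,p}/D_{1,p}<0.0038<D_0/D_1$. Finally, $\sigma(\alpha)=(D_1-D_0)/\ln49>0.708$.
\end{IEEEproof}

\end{document}
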